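# The price of stabilizing by robustification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robustification is often credited with stabilizing optimal solutions. We determine how it compares with the best way of doing so. We consider linear objectives over a fixed compact convex set in $\mathbb R^n$. The objective vector ranges over a compact convex region, and the uncertainty set has an arbitrary fixed shape and moves with this vector. Data are measured in any norm and decisions in its dual.

If some $L$-Lipschitz rule returns $\varepsilon$-optimal decisions on the $\sqrt{\varepsilon/L}$-neighborhood of the region, then some robust counterpart has costs at most $2\varepsilon$ and a unique, $20\kappa L$-Lipschitz solution on the region. Here $\kappa$ is the regularity constant of the norm. For Euclidean norms, robustification is thus an optimal stabilizer on every instance, up to absolute constants.

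The factor $\kappa$ is necessary in the worst case, even if the costs may grow by any fixed factor. This holds up to a constant for all $\ell_p$-norms and up to $n^{o(1)}$ for every norm. In particular, for the $\ell_1$-norm there are $\pm1$-polytopes on which every robust counterpart, and every data-independent regularization, loses a factor of order $n$.

## 1 Introduction

The robust counterpart approach of Ben-Tal and Nemirovski [3] and of El Ghaoui et al. [7, 8] was designed to protect a decision against errors in the data. It was soon observed to have a second effect: the robust solution tends to depend more regularly on the data than the nominal one. El Ghaoui and Lebret [7] established this for least squares, and El Ghaoui, Oustry and Lebret [8] for a class of semidefinite programs. The effect is usually explained by the correspondence between robustification and regularization, see e.g. [19].

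Werner [18] proposed to weigh such benefits against the costs of robustification, that is, the loss in optimal value. Under a Slater condition he showed that the costs are at most linear in the size of the uncertainty set. For linear objectives with ellipsoidal uncertainty he obtained uniqueness and continuity of the robust solution under mild conditions. These results show that stability can be bought by robustification. They leave open whether this is a good way to buy it. The question can be put as follows.

> *If some rule produces nearly optimal decisions which depend stably on the data, is there a robust counterpart which does about as well?*

Earlier work points in both directions. The theory of smoothing, from Nesterov [11] to the optimal smoothings of Samakhoana and Grimmer [14, 15], identifies good regularizers, but mainly compares them with one another. A comparison with all Lipschitz rules is available for the simplex: by Epasto et al. [9], entropy regularization is optimal up to a constant for errors in the maximum norm. In online learning, a suitable regularizer is nearly optimal in every norm, see Srebro, Sridharan and Tewari [17].

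On the other hand, Dwork and Feldman [6] and Dagan and Feldman [5] obtain stable predictions under a bound on the VC dimension, whereas regularization is tied to its sequential analogue. This suggests that stability need not come from a regularizer. On a domain of $n$ points, however, the two dimensions differ only by a factor $O(\ln n)$. We are not aware of a comparison for general feasible sets and norms.

We answer the question for the model in which [18] studies benefits, a linear objective with uncertain coefficients. Let $\Gamma_K$ be the worst-case factor by which the Lipschitz constant of the best robust counterpart exceeds that of a given rule, if the costs may be $K\ge2$ times the rule's suboptimality (Definition 2.2). Let $\kappa\in[1,n]$ be the regularity constant of the norm in the sense of Juditsky and Nemirovski [10]. Our contributions are the following.

- Theorem 3.1 shows $\Gamma_K\le20\kappa$. The comparison is made instance by instance and does not involve the size of the feasible set. The given rule has to be defined on a small neighborhood of the data region, and Example 3.1 shows that this requirement cannot be dropped.

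- Theorem 4.1 exhibits $\pm1$-polytopes, with data ranging over the whole cube, on which robustification fails by the largest possible order. There is a nearly optimal rule under which each coefficient has influence $O(1/n)$ on each variable. In every robust counterpart of even moderate accuracy, a bounded number of coefficients moves some variable by $1/4$.

- Corollary 4.2 determines $\Gamma_K$ for all $\ell_p$-norms and all budget norms, up to factors depending only on $K$. For $\ell_p$ its order is $n^{2/p-1}$ if $p\le2$, and $\min\{p,\ln n\}$ if $p\ge2$.

- Theorem 4.2 gives, for every norm on $\mathbb R^n$ with $n\ge3$,
$$c_K\,\kappa\,e^{-12\sqrt{\ln n\,\ln\ln n}}\ \le\ \Gamma_K\ \le\ 20\kappa ,$$
where $c_K>0$ depends only on $K$.

The lower bounds apply to every regularization term that does not depend on the data. All results concern existence, and we make no claim about efficient computation.

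Section 2 fixes the model and derives an inequality that all regularized solutions obey. Section 3 turns a stable rule into an uncertainty set. Section 4 constructs stable rules which no uncertainty set can imitate, first on the cube and then in an arbitrary norm.

## 2 Robust counterparts and stable rules

Throughout, $\|\cdot\|$ is a norm on $\mathbb R^n$ with dual norm $\|\cdot\|_*$, and $B$, $B_*$ are the closed unit balls. Lipschitz constants of maps from data to decisions refer to $\|\cdot\|$ on the data and $\|\cdot\|_*$ on the decisions. We write $t_+=\max\{t,0\}$, and $\operatorname{clip}(t)$ for the projection of $t$ onto $[-1,1]$. The letter $C$ denotes absolute constants and $c_K$ denotes positive constants depending only on $K$. Both may change from line to line.

### 2.1 Setup and general assumptions

Let $X,\bar U\subset\mathbb R^n$ be non-empty, convex and compact. For $u\in\bar U$ we consider
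$$\max_{x\in X}\ u^\top x. \tag{$P_u$}$$
We maximize in order to work with convex value functions. The optimal value $f^*(u)$ is defined for all $u\in\mathbb R^n$, and the *regret* of $x\in X$ at $u$ is $f^*(u)-u^\top x$.

An *uncertainty set* is a compact convex set $V\subset\mathbb R^n\times\mathbb R$ containing the origin. The *robust counterpart* at $u$ is
$$F^*(u):=\max_{x\in X}\ \min_{(v,v_0)\in V}\ (u+v)^\top x+v_0. \tag{$RC_{u,V}$}$$
The same $V$ is used for all $u$. If $X$ satisfies a constraint $a^\top x=1$, as in the portfolio problems of [18], the constant term can be removed by replacing $(v,v_0)$ with $v+v_0a$. Following [18], the *costs* of robustification are $f^*(u)-F^*(u)$. Since $0\in V$, they bound the regret of every robust solution.

The *regularity constant* $\kappa$ of the norm ([10], Definition 2.1) is the least number for which there are $\kappa_+\in[1,\kappa]$ and a norm $\|\cdot\|_+$ such that $\Phi=\|\cdot\|_+^2$ is continuously differentiable and
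$$\|z\|^2\le\Phi(z)\le\frac{\kappa}{\kappa_+}\|z\|^2,\qquad \Phi(z+v)\le\Phi(z)+\nabla\Phi(z)^\top v+\kappa_+\Phi(v).$$
In particular,
$$\Phi(0)=0,\qquad \Phi\ge\|\cdot\|^2,\qquad \Phi(z+v)+\Phi(z-v)-2\Phi(z)\le2\kappa\|v\|^2. \tag{2.1}$$
One always has $\kappa\le n$, and $\kappa=1$ for Euclidean norms. For $\|\cdot\|_p$ with $2\le p<\infty$, the above conditions hold with $\Phi=\|\cdot\|_p^2$ and both constants equal to $p-1$ ([10], Section 3.1).

### 2.2 Stable rules and the loss factor

**Definition 2.1.** Let $\varepsilon,L>0$ and $r=\sqrt{\varepsilon/L}$. An *$(\varepsilon,L)$-rule* for $(X,\bar U)$ is an $L$-Lipschitz map $s:\bar U+rB\to X$ such that $s(u)$ has regret at most $\varepsilon$ at $u$, for all $u\in\bar U+rB$.

**Definition 2.2.** For $K\ge2$, the *loss factor* $\Gamma_K$ of the norm is the infimum of all $\Gamma$ with the following property. Whenever a pair $(X,\bar U)$ admits an $(\varepsilon,L)$-rule, there is an uncertainty set whose robust counterpart has, on $\bar U$, costs at most $K\varepsilon$ and a unique, $\Gamma L$-Lipschitz solution.

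**Example 2.1.** Let $\|x_0\|_*=1$, $X=[-x_0,x_0]$ and $\bar U=2K\,B$. Then $u\mapsto\operatorname{clip}(u^\top x_0)x_0$ is a $(1,1)$-rule. Choose $e$ with $\|e\|=e^\top x_0=1$. Decisions with regret at most $K$ at $2Ke$ and at $-2Ke$ have distance at least $1$. Hence, for every norm,
$$\Gamma_K\ge\frac1{4K}. \tag{2.2}$$

### 2.3 Regularized rules

Our lower bounds hold for a class which contains all robust counterparts. We call $s:\bar U\to X$ a *regularized rule* if there is a function $\Psi:X\to\mathbb R\cup\{+\infty\}$, not identically $+\infty$, such that $s(u)$ maximizes $u^\top x-\Psi(x)$ over $X$ for each $u\in\bar U$.

Every selection of solutions of $(RC_{u,V})$ is of this kind. This remains true if the constraints are also tightened in a way that does not depend on $u$. The optimal value $\varphi(u)=u^\top s(u)-\Psi(s(u))$ satisfies
$$\varphi(u')\ge\varphi(u)+(u'-u)^\top s(u)\qquad\text{for all }u,u'\in\bar U. \tag{2.3}$$
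The next lemma is a form of the classical link between smoothness and martingales, cf. Pisier [12].

**Lemma 2.1.** *Let $s$ be a regularized rule with regret at most $\rho$ on $\bar U$. Let $0=N_0,N_1,\dots,N_J$ be a martingale taking finitely many values, all in $\bar U$. Then*
$$\mathbb E f^*(N_J)-2\rho\ \le\ 2\sum_{j=1}^J\mathbb E\,(N_j-N_{j-1})^\top\big(s(N_j)-s(N_{j-1})\big).$$
*If $s$ is $\Lambda$-Lipschitz and all steps have norm at most $k$, the right-hand side is at most $2\Lambda Jk^2$.*

*Proof.* For $u\in\bar U$, two applications of (2.3) give
$$\varphi(u)-\varphi(0)\ge\tfrac12u^\top s(u/2)+\tfrac12u^\top s(0)\ge\tfrac12f^*(u)-\rho+\tfrac12u^\top s(0).$$
As $\mathbb EN_J=0$, we get $\mathbb E\varphi(N_J)-\varphi(0)\ge\frac12\mathbb Ef^*(N_J)-\rho$. On the other hand, (2.3) yields
$$\varphi(N_j)-\varphi(N_{j-1})\le(N_j-N_{j-1})^\top s(N_j),$$
and $(N_j-N_{j-1})^\top s(N_{j-1})$ has mean zero. Summing over $j$ proves the claim. □

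## 3 Benefits of robustification

We first show that an arbitrary stable rule can be converted into an uncertainty set. The construction takes the convex envelope of a family of paraboloids, a device known from the extension of smooth convex functions [1].

**Theorem 3.1.** *Let $(X,\bar U)$ admit an $(\varepsilon,L)$-rule. Then there is an uncertainty set $V$ such that $(RC_{u,V})$ has costs at most $2\varepsilon$ and a unique solution for every $u\in\bar U$, and this solution is $20\kappa L$-Lipschitz on $\bar U$. Hence $\Gamma_K\le20\kappa$.*

*Proof.* Let $s$ be the rule, $r=\sqrt{\varepsilon/L}$, and $\Phi$ as in (2.1).

*Step 1: a convex function close to $f^*$.* For $w\in\bar U$ and $\|z-w\|\le r$,
$$f^*(z)\le w^\top s(z)+(z-w)^\top s(z)+\varepsilon\le f^*(w)+(z-w)^\top s(w)+L\|z-w\|^2+\varepsilon.$$
For such $w$ and $z$, the function
$$Q_w(z):=f^*(w)-\varepsilon+(z-w)^\top s(w)+4L\,\Phi(z-w)$$
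therefore satisfies
$$Q_w(z)\ge f^*(z)-2\varepsilon+3L\|z-w\|^2. \tag{3.1}$$
For $z\in\mathbb R^n$, let $g(z)$ be the minimum of $f^*(z)$ and of all $Q_w(z)$ with $w\in\bar U$ and $\|z-w\|\le r$. It is attained by compactness. Let $\varphi$ be the convex envelope of $g$, so that $\varphi(u)$ is the infimum of $\sum_i\lambda_ig(z_i)$ over finite convex combinations $u=\sum_i\lambda_iz_i$. By (3.1), the convexity of $f^*$ and $Q_w(w)=f^*(w)-\varepsilon$,
$$f^*-2\varepsilon\le\varphi\le f^*\ \text{ on }\mathbb R^n,\qquad \varphi\le f^*-\varepsilon\ \text{ on }\bar U. \tag{3.2}$$

*Step 2: smoothness.* The set $O=\{\varphi<f^*-0.9\varepsilon\}$ is open and contains $\bar U$. Fix $u\in O$ and $0<\eta<0.1\varepsilon$. Choose a convex combination $u=\sum_i\lambda_iz_i$ with $\sum_i\lambda_ig(z_i)\le\varphi(u)+\eta$. Put $I=\{i:g(z_i)<f^*(z_i)\}$ and $\lambda=\sum_{i\in I}\lambda_i$. Then
$$f^*(u)-2\varepsilon\lambda\le\sum_i\lambda_ig(z_i)<f^*(u)-0.8\varepsilon,$$
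so $\lambda>2/5$. For $i\in I$ we have $g(z_i)=Q_{w_i}(z_i)$ for some $w_i$, and (3.1) gives $\|z_i-w_i\|<\sqrt{2/3}\,r<5r/6$.

Let $\|v\|\le r/15$. Move the points $z_i$ with $i\in I$ by $\pm v/\lambda$ and keep the others fixed. This represents $u\pm v$, and each moved point stays within distance $r$ of its $w_i$. By (2.1),
$$\varphi(u+v)+\varphi(u-v)\le2\varphi(u)+2\eta+\lambda\cdot8\kappa L\,\|v/\lambda\|^2.$$
Letting $\eta\to0$, we obtain
$$\varphi(u+v)+\varphi(u-v)-2\varphi(u)\le20\kappa L\|v\|^2\qquad(u\in O,\ \|v\|\le r/15). \tag{3.3}$$
Thus the convex function $\varphi$ is differentiable on $O$, and hence continuously differentiable there. Sufficiently fine mollifications of $\varphi$ satisfy (3.3) on $\bar U$. Their Hessians $H$ are positive semidefinite, so the Cauchy–Schwarz inequality gives $|v^\top Hv'|\le20\kappa L\|v\|\|v'\|$. Integrating along segments and passing to the limit shows that $\nabla\varphi$ is $20\kappa L$-Lipschitz on $\bar U$.

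*Step 3: the uncertainty set.* Let
$$V:=\operatorname{conv}\big(\{0\}\cup\{(-w,\varphi(w)):w\in\bar U+B\}\big).$$
The robust objective is $u^\top x-\Psi(x)$, where
$$\Psi(x)=\Big(\max_{w\in\bar U+B}\ w^\top x-\varphi(w)\Big)_+.$$
Fix $u\in\bar U$. The choice $w=u$ shows $F^*(u)\le\varphi(u)$.

For $y=\nabla\varphi(u)$ and all $z$ we have $\varphi(u)+(z-u)^\top y\le\varphi(z)\le f^*(z)$. Letting $z$ tend to infinity along rays gives $z^\top y\le f^*(z)$ for all $z$, so $y\in X$. Taking $z=0$ gives $u^\top y-\varphi(u)\ge0$. Hence $\Psi(y)=u^\top y-\varphi(u)$ and $F^*(u)=\varphi(u)$. By (3.2) the costs are at most $2\varepsilon$.

Finally, any robust solution $x$ satisfies $u^\top x-\varphi(u)=\Psi(x)\ge w^\top x-\varphi(w)$ for all $w$ near $u$. This forces $x=\nabla\varphi(u)$. □

**Remark 3.1.** The proof works for any number $\kappa$ for which a continuous function $\Phi$ with (2.1) exists.

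In the Euclidean setting of [18], no rule can therefore improve on robustification by more than absolute constants. Some neighborhood of $\bar U$ is needed in Definition 2.1 for this to hold.

**Example 3.1.** In the Euclidean plane let $0<\eta\le1/(8K)$, $x_0=(\eta,1)$, $X=[-x_0,x_0]$ and $\bar U=[-1,1]\times[0,\eta^2]$. The map $u\mapsto\operatorname{clip}(Ku_1)x_0$ is $2K$-Lipschitz and has regret at most $\varepsilon=\eta/(2K)$ on $\bar U$.

Let $u\mapsto t(u)x_0$ be a $\Lambda$-Lipschitz regularized rule. By (2.3), $u^\top x_0<u'^\top x_0$ implies $t(u)\le t(u')$. For small $\delta>0$ this gives
$$t(u_1+\delta,0)\le t(u_1,2\eta\delta)\le t(u_1,0)+2\Lambda\eta\delta,$$
and so $t(1,0)-t(-1,0)\le4\Lambda\eta$. Regret at most $K\varepsilon$ requires this difference to be at least $1$. Thus $\Lambda\ge1/(4\eta)$, which is unbounded as $\eta\to0$.

## 4 The gap between robust counterparts and stable rules

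### 4.1 Stable rules from short lists

Consider a finite rooted tree with a point $x_G\in B_*$ attached to each node $G$. Let $X$ be the convex hull of the points at the leaves, and assume that all $x_G$ lie in $X$. If $H$ is a child of $G$, define its *gain*
$$d_H(u):=\max\{u^\top(x_\ell-x_G):\ \ell\text{ is a leaf of the subtree rooted at }H\}.$$

If only few children of each node have a large gain, a decision can be chosen from a short list, however large the tree is. Selecting among few high-scoring candidates is a familiar idea in differential privacy [2], and power weights are used as a soft maximum in [9].

**Proposition 4.1.** *Let the tree have height at most $h$, where $h\ge1$, and let $m\ge1$ and $\beta>0$. Suppose that for each $u\in\bar U$, every node has at most $m$ children $H$ with $d_H(u)>\beta$. Then $(X,\bar U)$ admits a $(4\beta,\,16q/\beta)$-rule, where $q=h\ln(m+2)$.*

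*Proof.* Since $q>1$, the radius in Definition 2.1 is $\beta/(2\sqrt q)\le\beta/2$. Let $u\in\bar U+(\beta/2)B$. Gains and regrets are $2$-Lipschitz in $u$, so every node has at most $m$ children with $d_H(u)>2\beta$. Define the score
$$a_G(u):=\Big(\min\Big\{4\beta-\big(f^*(u)-u^\top x_G\big),\ \ \min_H\big(d_H(u)-2\beta\big)\Big\}\Big)_+.$$
Here $H$ runs over the path from the root to $G$, including $G$ and excluding the root, and an empty minimum is $+\infty$. The scores are $2$-Lipschitz. At most $(m+1)^h\le e^q$ of them are positive.

Some score is at least $\beta$. To see this, walk from the root towards an optimal leaf as long as the next node has gain at least $3\beta$. The walk ends either at this leaf or at a node whose regret is less than $3\beta$. In both cases the final node has score at least $\beta$.

Now put
$$p_G:=\frac{a_G^q}{\sum_{G'}a_{G'}^q},\qquad s(u):=\sum_Gp_G(u)\,x_G.$$
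Only points with regret below $4\beta$ have positive weight, so $s$ has regret at most $4\beta$. Along the segment from $u$ to $u'$, parametrized by $[0,1]$, Hölder's inequality gives almost everywhere
$$\sum_G|\dot p_G|\le2q\,\frac{\sum_Ga_G^{q-1}|\dot a_G|}{\sum_Ga_G^q}\le\frac{4eq\,\|u-u'\|}{(\sum_Ga_G^q)^{1/q}}\le\frac{16q}{\beta}\|u-u'\|.$$
As $\|x_G\|_*\le1$, the Lipschitz bound follows. □

### 4.2 The gap on the cube

The next construction is a random code in which later symbols depend on all earlier bits, in the spirit of Schulman's tree codes [16]. The list size is bounded by the argument behind the Johnson bound.

**Theorem 4.1.** *Let $0<\alpha<1$ and put*
$$h=\lceil2/\alpha\rceil,\qquad k=\lceil200/\alpha^4\rceil,\qquad m=\lceil8/\alpha^2\rceil,\qquad q=h\ln(m+2).$$
*Let $n$ be a multiple of $hk$ and $\bar U=[-1,1]^n$. There is a polytope $X$ with vertices in $\{\pm1\}^n$ such that:*

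*(i) For the $\ell_1$-norm, $(X,\bar U)$ admits a rule with regret at most $4\alpha n$ and*
$$\|s(u)-s(u')\|_\infty\le\frac{16q}{\alpha n}\,\|u-u'\|_1.$$

*(ii) For every regularized rule $s$ with regret at most $n/4$ on $\bar U$, there are $u,u'\in\bar U$ which differ in only $k$ coordinates and satisfy $\|s(u)-s(u')\|_\infty\ge1/4$.*

*Proof.* Write $n=hWk$. Split the coordinates into $h$ consecutive *windows*, each consisting of $W$ *blocks* of length $k$. A message is a sequence $\sigma=(\sigma^1,\dots,\sigma^h)$ with $\sigma^i\in\{\pm1\}^W$.

For every $i$ and every prefix $(\sigma^1,\dots,\sigma^{i-1})$, draw an independent uniform *mask* in $\{\pm1\}^{Wk}$. The $i$-th window of the word $y(\sigma)\in\{\pm1\}^n$ is the mask of $(\sigma^1,\dots,\sigma^{i-1})$, with its $j$-th block multiplied by $\sigma^i_j$.

Suppose that two messages first differ in window $i$. The *tails* of their words, meaning the restrictions to the windows after $i$, are independent and uniform. By Hoeffding's inequality, their inner product exceeds $\alpha^2n/8$ with probability at most $\exp(-\alpha^4n/128)$. There are at most $4^{n/k}$ pairs, and $(\ln4)/k<\alpha^4/128$. We can therefore fix masks for which this happens for no pair. Let $X$ be the convex hull of the words.

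*(i)* The nodes of depth $i$ are the prefixes $(\sigma^1,\dots,\sigma^i)$. Let $x_G$ be the average of the words below $G$. It agrees with these words on the first $i$ windows and vanishes afterwards.

Let $u\in\bar U$, and suppose that $\nu\ge1$ children of one node have gain above $\alpha n$. A single window contributes at most $n/h\le\alpha n/2$ to a gain. Hence there are words below these children, one for each, whose tails $t_1,\dots,t_\nu$ satisfy $u^\top t_l>\alpha n/2$. It follows that
$$\Big(\frac{\nu\alpha n}2\Big)^2<\|u\|_2^2\,\Big\|\sum_lt_l\Big\|_2^2\le n\Big(\nu n+\frac{\nu^2\alpha^2n}{8}\Big),$$
that is, $\nu<8/\alpha^2$. Proposition 4.1 applies with $\beta=\alpha n$.

*(ii)* Choose $\sigma$ uniformly, and let $N_j$ consist of the first $j$ blocks of $y(\sigma)$, followed by zeros. This is a martingale in $\bar U$ with $J=n/k$ steps, and $f^*(N_J)=n$. By Lemma 2.1, some step from a point $u'$ to a point $u$ satisfies
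$$(u-u')^\top\big(s(u)-s(u')\big)\ge\frac n{4J}=\frac k4.$$
The vector $u-u'$ has $k$ non-zero entries, all equal to $\pm1$. This proves the claim. □

**Remark 4.1.** The rule in (i) uses the later coefficients of $u$ as evidence about which prefix to choose, although the chosen point $x_G$ vanishes on these coordinates. For a regularized rule, by contrast, (2.3) makes the Jacobian symmetric wherever it exists, so influence cannot run in one direction only.

The example transfers to other norms.

**Corollary 4.1.** *Suppose that $e_1,\dots,e_N\in B$ satisfy $\|\sum_ia_ie_i\|\ge\gamma\sum_i|a_i|$ for some $\gamma>0$ and all $a\in\mathbb R^N$. Then $\Gamma_K\ge c_K\gamma^2N$.*

*Proof.* Take $\alpha=1/(16K)$ and $h,k,q$ as in Theorem 4.1. If $N<hk$, use (2.2) and $\gamma\le1$. Otherwise, after discarding at most half of the vectors, we may assume that $N$ is a multiple of $hk$.

Take the code of length $N$ constructed above. By the Hahn–Banach theorem, each word $y$ has a point $x(y)\in B_*$ with $e_i^\top x(y)=\gamma y_i$ for all $i$. Attach these points to the leaves and their averages to the other nodes. Let $\bar U=\{\sum_ia_ie_i:a\in[-1,1]^N\}$.

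All gains and optimal values are those of Theorem 4.1 multiplied by $\gamma$. Proposition 4.1 gives a rule with $\varepsilon=4\alpha\gamma N$ and $L=16q/(\alpha\gamma N)$. The image of the martingale has $N/k$ steps of norm at most $k$. For a $\Lambda$-Lipschitz regularized rule with regret at most $K\varepsilon=\gamma N/4$, Lemma 2.1 yields $\gamma N/2\le2\Lambda Nk$. Hence
$$\Lambda/L\ge\frac{\alpha}{64qk}\,\gamma^2N.\qquad\square$$

We apply this to the $\ell_p$-norms and to the *budget norms* $\max\{\|u\|_\infty,\|u\|_1/b\}$ with $b\in\{1,\dots,n\}$. The unit balls of the latter are the budgeted sets of Bertsimas and Sim [4].

**Corollary 4.2.** *Let $n\ge3$. Up to factors depending only on $K$, the loss factor is as follows.*

| Norm on the data | Order of $\Gamma_K$ |
|---|---|
| $\ell_p$, $1\le p\le2$ | $n^{2/p-1}$ |
| $\ell_p$, $2\le p\le\infty$ | $\min\{p,\ln n\}$ |
| budget norm with budget $b$ | $n/b+\ln n$ |

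*Proof.* For the upper bounds we use Theorem 3.1 and Remark 3.1. Put $p_0=2\ln n$, so that $\|\cdot\|_{p_0}^2\le e\|\cdot\|_\infty^2$. For $p\le2$ take $\Phi=n^{2/p-1}\|\cdot\|_2^2$, and for $p\ge2$ take $\Phi=\|\cdot\|_{\min\{p,p_0\}}^2$. For the budget norm take
$$\Phi=\|\cdot\|_{p_0}^2+\frac n{b^2}\|\cdot\|_2^2,$$
and note that $\|v\|_2^2\le\|v\|_1\|v\|_\infty\le b\|v\|^2$.

For the lower bounds we use Corollary 4.1. If $p\le2$, the unit vectors give $N=n$ and $\gamma=n^{1/p-1}$.

If $p\ge2$, let $N=\lfloor\min\{p,\log_2n\}\rfloor$ and index $2^N$ of the coordinates by $\omega\in\{\pm1\}^N$. The vectors $e_i(\omega)=2^{-N/p}\omega_i$ have norm one and admit $\gamma=1/2$.

For the budget norm, indicator vectors of disjoint sets of size $b$ give $N=\lfloor n/b\rfloor$ and $\gamma=1$. On the first $b$ coordinates this norm is the maximum norm, so the preceding construction also gives $\Gamma_K\ge c_K\ln b$. Finally, $\ln n\le n/b+\ln b$. □

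### 4.3 Martingales and the regularity constant

For a general norm we replace the vectors $e_i$ by a martingale. A *dyadic martingale* is a process
$$M_t(\xi)=\sum_{i\le t}\xi_i\,v_i(\xi_1,\dots,\xi_{i-1}),$$
where the $\xi_i$ are independent uniform signs and the $v_i$ take values in $B$. Put
$$S(T):=\max\mathbb E\|M_T\|,\qquad A(T):=S(T)/\sqrt T,$$
where the maximum is over all dyadic martingales of length $T$. The function $S$ is non-decreasing and subadditive, and $S(1)=1$. Khintchine's inequality and the triangle inequality give $\sqrt{T/2}\le S(T)\le T$.

We need three facts about these quantities. The first is a version of Pisier's renorming argument [12] which keeps track of the length. It uses the following result ([10], Proposition 3.3(ii)). If $B_*$ carries a continuous function which is strongly convex with modulus $1$ with respect to $\|\cdot\|_*$, and whose values vary by at most $\omega\ge1$, then $\kappa\le C\omega$.

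**Lemma 4.1.** *It holds that $\kappa\le C\,A(n^4)^2$.*

*Proof.* Let $T=n^4$ and $S=S(T)$. Let $\tau$ be geometric on $\{0,1,\dots\}$ with mean $T$, independent of the signs. Define $\psi(u)=\sup\mathbb E\|u+M_\tau\|$, where the supremum is over all infinite dyadic martingales. Then $\psi$ is convex and $1$-Lipschitz. Since $\mathbb E\lceil\tau/T\rceil\le2$,
$$\|u\|\le\psi(u)\le\|u\|+2S.$$
Prescribing the first step $v\in B$ gives
$$\psi(u)\ge\frac{\|u\|}{T+1}+\frac T{T+1}\cdot\frac{\psi(u+v)+\psi(u-v)}2,$$
and therefore $\psi(u+v)+\psi(u-v)-2\psi(u)\le4S/T$.

By John's theorem there is a Euclidean norm with $\|\cdot\|\le|\cdot|\le\sqrt n\|\cdot\|$. Let $Z$ be standard Gaussian for $|\cdot|$, and put $\varphi(u)=\mathbb E\psi(u+SZ/\sqrt n)$. This smooth convex function inherits the bound on second differences, and $\|u\|\le\varphi(u)\le\|u\|+3S$.

Let $\|v\|=1$. Placing one derivative on $\psi$ and two on the Gaussian density shows
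$$|\partial_v^3\varphi|\le\sqrt2\,n|v|^2/S^2\le\sqrt2\,n^2/S^2.$$
Taylor's formula and $S\ge n^2/\sqrt2$ now give
$$\partial_v^2\varphi\le\frac{4S}T+\frac{n^2}{S^2}\le\frac{7S}T=:\lambda.$$
The conjugate $\varphi^*$ is thus strongly convex with modulus $1/\lambda$, and it takes values in $[-3S,0]$ on $B_*$. The function $x\mapsto4\lambda\varphi^*(x/2)$ is continuous on $B_*$ and strongly convex with modulus $1$. Its values vary by at most $84S^2/T$, so the cited result applies. □

**Lemma 4.2.** *For every dyadic martingale of length $T$ and every integer $j\ge0$,*
$$\mathbb P\Big(\max_t\|M_t\|>3jS(T)\Big)\le2^{-j}.$$
*In particular, $\mathbb E\|M_T\|^2\le54\,S(T)^2$.*

*Proof.* Starting at time $0$, mark the successive times at which the martingale has moved by more than $2S(T)$ since the previous mark. By Doob's inequality, each further mark occurs with conditional probability at most $1/2$. From one mark up to the next, the displacement is at most $2S(T)+1\le3S(T)$. This proves the tail bound. The moment bound follows from $\sum_{j\ge0}(2j+1)2^{-j}=6$. □

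For the third fact, let $F\subset B_*$. The *sequential fat-shattering dimension* $\operatorname{fat}_\delta(F)$ is the largest $d$ for which there are functions $v_t(\xi_1,\dots,\xi_{t-1})\in B$ and $z_t(\xi_1,\dots,\xi_{t-1})\in\mathbb R$ with the following property: every $\xi\in\{\pm1\}^d$ has some $y\in F$ with
$$\xi_t\,(y^\top v_t-z_t)\ge\delta/2\qquad(t=1,\dots,d). \tag{4.1}$$
Rakhlin, Sridharan and Tewari ([13], Theorem 3 and Corollary 1) proved that every dyadic martingale satisfies, for $0<\eta\le1$,
$$\mathbb E\sup_{y\in F}y^\top M_T\le4\eta T+12\sqrt T\int_\eta^1\sqrt{\operatorname{fat}_\delta(F)\ln(2eT/\delta)}\,d\delta. \tag{4.2}$$

**Lemma 4.3.** *For every finite non-empty $Y\subset B_*$ and every dyadic martingale of length $T$,*
$$\mathbb E\max_{y\in Y}|y^\top M_T|\le C\sqrt T\,\ln^{3/2}(2T)\max_{1\le d\le\log_2(2|Y|)}A(d).$$

*Proof.* Let $F=Y\cup(-Y)$ and $d=\operatorname{fat}_\delta(F)\ge1$. Distinct sign sequences need distinct $y$ in (4.1), so $2^d\le2|Y|$. Summing (4.1) over $t$ and averaging over $\xi$ gives $S(d)\ge d\delta/2$, that is, $d\le4A(d)^2/\delta^2$. Now apply (4.2) with $\eta=1/T$. □

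### 4.4 The gap for an arbitrary norm

**Theorem 4.2.** *For every $K\ge2$ there is $c_K>0$ such that every norm on $\mathbb R^n$, $n\ge3$, satisfies*
$$c_K\,\kappa\,e^{-12\sqrt{\ln n\,\ln\ln n}}\le\Gamma_K\le20\kappa.$$
*More precisely, there are a polytope $X$ and a set $\bar U$ which admit an $(\varepsilon,L)$-rule, while every regularized rule with regret at most $K\varepsilon$ on $\bar U$ has Lipschitz constant at least $c_K\,\kappa\,e^{-12\sqrt{\ln n\ln\ln n}}\,L$.*

The proof thins out an extremal martingale at random. What remains is still a martingale, so regularized rules are unstable along it. It has so few paths that the decisions belonging to one branch gain little from the later steps of other branches, and this produces short lists.

*Proof.* The upper bound is Theorem 3.1. Put $\alpha=1/(288K)$ and fix an integer $h\ge1/\alpha$ so large that
$$h\,2^{-\lfloor\alpha\sqrt{h/2}/3\rfloor}\le2^{-10}. \tag{4.3}$$
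Both numbers depend only on $K$. By Example 2.1 and $\kappa\le n$, we may assume that $n$ is large in terms of $K$.

*Step 1: choice of the length.* Let
$$\theta=\sqrt{\frac{\ln\ln n}{\ln n}},\qquad k=\Big\lceil e^{4\sqrt{\ln n\ln\ln n}}\Big\rceil.$$
Choose $T\in\{1,\dots,n^4\}$ maximizing $A(T)T^{-\theta}$, and write $S=S(T)$. By this choice and Lemma 4.1,
$$A(d)\le A(T)(d/T)^\theta\quad(1\le d\le T),\qquad A(T)^2\ge\kappa\,n^{-8\theta}/C. \tag{4.4}$$
Since $k\,n^{8\theta}\le2e^{12\sqrt{\ln n\ln\ln n}}$, it suffices to prove a loss of $c_KA(T)^2/k$. If $A(T)^2<hk$, Example 2.1 does this. Otherwise $T\ge S\ge A(T)^2\ge hk$, and in particular
$$k\le\alpha S. \tag{4.5}$$

Take a dyadic martingale with $\mathbb E\|M_T\|=S$. Append zero steps so that its length $T'\le2T$ is a multiple of $hk$. Divide time into blocks of length $k$, and into $h$ windows with endpoints $t_i=iT'/h$. For each $\xi\in\{\pm1\}^{T'}$ fix $x(\xi)\in B_*$ with
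$$x(\xi)^\top M_{T'}(\xi)=\|M_{T'}(\xi)\|.$$

*Step 2: thinning.* Let $w$ be a sign sequence whose length is a multiple of $k$ and less than $T'$. Consider the distributions of the next $k$ signs under which the increment of $M$ over the block following $w$ has mean zero. They form a polytope which contains the uniform distribution. It is defined by non-negativity and $n+1$ equations, so each vertex has at most $n+1$ atoms.

Write the uniform distribution as a convex combination of vertices, and draw a vertex $\mu_w$ with these weights. Do this independently for all $w$. Given the $\mu_w$, generate $\xi$ block by block, using $\mu_w$ after the prefix $w$. Let $\mathcal C$ be the set of words which then have positive probability. The construction has three properties.

(a) It holds that $|\mathcal C|\le(n+1)^{T'/k}$.

(b) For fixed $(\mu_w)$, the process $(M_{jk}(\xi))_j$ is a martingale.

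(c) Under the joint law of $(\mu_w)$ and $\xi$, the word $\xi$ is uniform. Moreover, condition on its first $t_i$ signs and on all $\mu_w$ for which $w$ does not begin with these signs. Then the remaining signs are still uniform.

Property (c) holds because each remaining block is generated by a distribution which is independent of everything revealed so far and has uniform mean. The set
$$Y_i:=\{x(\xi'):\ \xi'\in\mathcal C\text{ differs from }\xi\text{ within the first }t_i\text{ signs}\}$$
is determined by the data on which we condition in (c).

*Step 3: good words.* Call $\xi\in\mathcal C$ *good* if $M=M(\xi)$ satisfies the following for all $i=1,\dots,h$:
$$\|M_t\|\le30S\qquad\text{for all }t, \tag{G1}$$
$$\|M_t-M_{t_{i-1}}\|\le\alpha S\qquad\text{for }t_{i-1}\le t\le t_i, \tag{G2}$$
$$|y^\top(M_t-M_{t_i})|\le\alpha S\qquad\text{for }t\ge t_i,\ y\in Y_i. \tag{G3}$$
We show that each condition fails with joint probability at most $2^{-10}$. For (G1) this is Lemma 4.2. For (G2), a window has length at most $2T/h\le T$, so (4.4) gives $S(T'/h)\le S\sqrt{2/h}$. Lemma 4.2 and (4.3) then apply.

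For (G3), property (a) and $T\ge k$ give $\log_2(2|\mathcal C|)\le T/\sqrt k$ for large $n$. For $d\le T/\sqrt k$, (4.4) yields
$$A(d)\le A(T)\,k^{-\theta/2}\le A(T)(\ln n)^{-2}.$$
Condition as in (c), and assume $Y_i\ne\emptyset$. Then $\max_{y\in Y_i}|y^\top(M_t-M_{t_i})|$ is a submartingale, and all steps after time $T$ vanish. By Doob's inequality, Lemma 4.3 and a union bound over $i$, (G3) fails with probability at most
$$\frac{Ch}{\alpha}\cdot\frac{\ln^{3/2}(2n^4)}{(\ln n)^2}.$$
This is below $2^{-10}$ for large $n$.

By Lemma 4.2 and the Cauchy–Schwarz inequality, words which are not good contribute at most $S\sqrt{54\cdot3\cdot2^{-10}}<S/2$ to $\mathbb E\|M_{T'}\|$. We can therefore fix $(\mu_w)$ such that
$$\mathbb E\big[\|M_{T'}(\xi)\|\,\mathbf 1_{\{\xi\text{ good}\}}\big]\ge S/2. \tag{4.6}$$
Define
$$X=\operatorname{conv}\big(\{0\}\cup\{x(\xi):\xi\text{ good}\}\big),$$
$$U_0=\operatorname{conv}\{M_t(\xi):\xi\text{ good},\ 0\le t\le T'\},\qquad \bar U=U_0+kB.$$

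*Step 4: a stable rule.* The *profile* of a good word $\xi$ is the integer vector
$$\Big(\big\lfloor x(\xi)^\top M_{t_i}(\xi)/(\alpha S)\big\rfloor\Big)_{i=0}^h.$$
By (G1) there are at most $(60/\alpha+2)^h$ profiles.

Form a tree of height $h+1$ as follows. It has a node $(\pi,w)$ whenever some good word has profile $\pi$ and begins with $w$, where $w$ has one of the lengths $t_0,\dots,t_h$. The children of $(\pi,w)$ are the nodes with the same profile whose prefix extends $w$ by one window. The children of the root are the nodes with empty prefix, together with one extra leaf carrying the point $0$. The leaf of a good word $\xi$ carries $x(\xi)$. Every inner node carries the arithmetic mean of the points of its children.

Fix a node $G=(\pi,w)$ with $w$ of length $t_{i-1}$, and a point $u=M_t(\xi)$ with $\xi$ good. Call a child of $G$ *exceptional* if its prefix consists of the first $t_i$ signs of $\xi$. There is at most one such child. We claim that there is a number $z$ such that
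$$|u^\top x(\xi')-z|\le3\alpha S \tag{4.7}$$
for all words $\xi'$ in the subtrees of the other children.

Let $e\le i$ be the first window in which $\xi'$ differs from $\xi$. It is the same for all these $\xi'$: it equals $i$ if $\xi$ begins with $w$, and it is determined by $w$ otherwise. Let $t'=\min\{t,t_e\}$, and let $t_j$ be the last window endpoint not exceeding $\min\{t,t_{e-1}\}$. Then
$$u=M_{t_j}(\xi)+\big(M_{t'}(\xi)-M_{t_j}(\xi)\big)+\big(M_t(\xi)-M_{t'}(\xi)\big).$$
Pair the three terms with $x(\xi')$. Since $M_{t_j}(\xi)=M_{t_j}(\xi')$, the first gives a number within $\alpha S$ of $z:=\alpha S\pi_j$. The second contributes at most $\alpha S$ in absolute value, by (G2). So does the third, by (G3) and $x(\xi')\in Y_e$. This proves (4.7).

Let $G$ have $\nu$ children. By (G1), $|u^\top x|\le30S$ on $X$. The exceptional child thus has gain at most $60S$. By (4.7), every other child has gain at most $6\alpha S+60S/\nu$. Consequently,
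$$\sum_{H\text{ child of }G}\big(d_H(u)-6\alpha S\big)_+\le120S. \tag{4.8}$$
The left-hand side is convex in $u$, so (4.8) holds on all of $U_0$. At any point of $U_0$, at most $120/\alpha$ children of $G$ therefore have gain above $7\alpha S$. By (4.5), at any point of $\bar U$ at most $120/\alpha$ children have gain above $9\alpha S$.

The number of children of the root is also bounded in terms of $K$. Hence Proposition 4.1 applies with $\beta=9\alpha S$, and with $m$ and $q$ depending only on $K$. It provides a rule with
$$\varepsilon=36\alpha S,\qquad L=\frac{16q}{9\alpha S}.$$

*Step 5: regularized rules are unstable.* Stop the martingale in (b) at the first $j$ for which the first $jk$ signs are not the beginning of a good word. The stopped martingale $N$ has $J=T'/k\le2T/k$ steps of norm at most $k$, and it stays in $U_0+kB=\bar U$.

We have $f^*\ge0$, since $0\in X$. If $\xi$ is good, then $N_J=M_{T'}(\xi)$ and $f^*(N_J)=\|N_J\|$. By (4.6), $\mathbb Ef^*(N_J)\ge S/2$.

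For a $\Lambda$-Lipschitz regularized rule with regret at most $K\varepsilon=S/8$, Lemma 2.1 now gives $S/4\le4\Lambda Tk$. Thus
$$\frac\Lambda L\ge\frac{9\alpha}{256\,q}\cdot\frac{S^2}{Tk}=c_K\,\frac{A(T)^2}k,$$
as required in Step 1. □

## 5 Summary

We have compared robust counterparts of linear objectives with all rules that are stable and nearly optimal on a small neighborhood of the data region. The worst-case outcome is governed by the regularity constant of the norm in which data errors are measured. For Euclidean norms, and for $\ell_p$-norms with fixed $2\le p<\infty$, a suitable uncertainty set matches every such rule up to constant factors. For $p<2$ the loss is polynomial in the dimension, and for $p=1$ it is linear. No choice of a fixed uncertainty set or regularizer avoids this loss.

Three questions remain open. The first is whether the factor $n^{o(1)}$ in Theorem 4.2 can be removed for every norm. The second is when the uncertainty set of Theorem 3.1 can be replaced by a tractable one. The third is how the comparison changes when the constraints also vary with the data.
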